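# The Exact Minimax Risk of Sample Constrained Average Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter knows $d$ covariates for each of $n$ individuals, can enroll only $s$ of them, and wants the average treatment effect over all $n$. For linear outcomes with noise level $\sigma$ and coefficients of norm at most $B$, Addanki, Arbour, Mai, Musco and Rao achieve error $\tilde O(\sigma/\sqrt s+B/s)$. We determine how far this can be improved by computing the minimax mean squared error in closed form, including its leading constant when the population is large.

The answer has three phases. For $s\le d$ the known rate is optimal. Between $d$ and $2d$ the imbalance term collapses. Past an explicit threshold below $2d$, the risk is $4\sigma^2/(s-2\gamma d)$, where $\gamma\in(0,1)$ is an explicit function of $B^2/(d\sigma^2)$. The lower bound comes from a stratified population and holds against adaptive designs and arbitrary estimators. It is attained by a Gram–Schmidt Walk whose box shrinks as it runs.

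## 1 Introduction

A randomized trial pays for every subject it enrolls, while covariates are often available cheaply for a whole population. Addanki et al. [AAM+22] therefore asked how to choose a small trial, along with its treatment assignment, so that its conclusions apply to everyone.

In their model, the rows of $X\in\mathbb R^{n\times d}$ have norm at most one. The outcomes under arm $z\in\{0,1\}$ are $y^z=X\beta^z+\zeta^z$, with independent $N(0,\sigma^2)$ noise. By repeatedly halving the population with the Gram–Schmidt Walk (GSW) design [HSSZ24], they estimate the average treatment effect (ATE) from $s$ subjects. If $\|\beta^z\|\le B$, their error is, with probability $2/3$,
$$O\Big(\sqrt{\log\log(n/s)}\cdot\big(\sigma/\sqrt s+B/s\big)\Big).\tag{1}$$

They prove no lower bound for the ATE, and (1) does not involve the dimension. Their estimator also weights all subjects equally. Unequal weights, nonlinear estimators, or enrollment based on earlier outcomes might all do better. We determine how much can be gained from all of these together.

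### 1.1 Our Contributions

**The minimax risk.** Define
$$\gamma=\frac{\sqrt{\sigma^2+B^2/d}-\sigma}{\sqrt{\sigma^2+B^2/d}+\sigma},\qquad
\Psi=\begin{cases}
\dfrac{4\sigma^2}{s}+\dfrac{2B^2}{s^2}, & s\le d,\\[2ex]
\dfrac{4\sigma^2}{s}+\dfrac{2B^2(2d-s)}{sd^2}, & d\le s\le(1+\gamma)d,\\[2ex]
\dfrac{4\sigma^2}{s-2\gamma d}, & s\ge(1+\gamma)d.
\end{cases}$$
Let $\Delta=\sigma^2/n+B^2/n^2$. This much risk remains even if everyone is enrolled.

We compare three minimax mean squared errors, defined formally in Section 2:

- $R$ allows any adaptive design with at most $s$ subjects, and any estimator.
- $R_{\rm exp}$ only requires at most $s$ subjects in expectation.
- $R_{\rm lin}$ has the same expected budget, but allows only nonadaptive designs with unbiased linear estimators. These include Horvitz–Thompson estimators with arbitrary probabilities.

**Theorem 1.1 (Unbiased linear procedures).** *For all integers $n\ge s\ge1$ and $d\ge1$, and all $\sigma,B>0$,*
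$$\sqrt\Psi-\sqrt{2\Delta}\ \le\ \sqrt{R_{\rm lin}}\ \le\ \sqrt{\Psi+4B^2/n^2}.$$
*In particular, $R_{\rm lin}\to\Psi$ as $n\to\infty$.*

Let $\ell=\min\{s,\max\{2d-s,\ s-2\gamma d\}\}$.

**Theorem 1.2 (All procedures).** *Along any sequence of parameters with $n\ge s$, $\ell\to\infty$ and $sB^2/\sigma^2\to\infty$,*
$$(1-o(1))\sqrt\Psi-\sqrt{2\Delta}\ \le\ \sqrt{R_{\rm exp}}\ \le\ \sqrt R\ \le\ (1+o(1))\sqrt{\Psi+4B^2/n^2}.$$
*Moreover, $R=\Theta(\Psi+B^2/n^2)$, and $R=(1+o(1))\Psi$ whenever $\Delta=o(\Psi)$.*

The condition on $\ell$ holds as soon as $s$ and $|s-2d|$ grow. It also holds at $s=2d$ if $(1-\gamma)d$ grows. The last condition excludes the case where the estimate $0$ is already competitive.

Thus (1) is optimal for $s\le d$, apart from its doubly logarithmic factor, but it can be polynomially loose just beyond that range. For example, take $B=1$, $\sigma=1/d$ and $n$ large. At $s=d$, $2d$ and $3d$, the minimax risks are asymptotic to
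$$2d^{-2},\qquad d^{-5/2},\qquad 4d^{-3}.$$
The square of (1) is of order at least $d^{-2}$ at all three budgets. In the last phase, each covariate costs exactly $\gamma$ subjects per arm.

**The design.** GSW moves a vector of weights inside a fixed box until it reaches a vertex. We let the upper faces of the box fall during the walk. Lowering a face costs a fraction of a subject in expectation, and it reduces both noise and future imbalance. With the right rule, the reduction in noise pays for all of the imbalance.

**The lower bound.** The hard population consists of equal orthogonal strata and, in the last phase, a featureless remainder. One pointwise inequality shows that no weighting of this population beats $\Psi$.

### 1.2 Other Related Work

Ghadiri et al. [GAM+23] extend [AAM+22] using regression adjustment, and Zhang et al. [ZWLL25] analyze the sample complexity of an active sampling estimator. Gao et al. [GSM+26] prove a rate lower bound for budgeted estimation of linear conditional effects. To our knowledge, these results hold only up to constant factors in the budget, so they do not resolve the transition above.

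Sharp minimax results for the joint choice of design and estimator were recently obtained for bounded outcomes with no covariate model [SDT26, Hul26]. Earlier minimax results with covariates fix the estimator [Kal18] or the assignment [AK21].

GSW is due to Bansal et al. [BDGL18], and its sharp covariance bound is due to Harshaw et al. [HSSZ24]. Lemma 3.1 adapts their argument. Our walk begins with the flight phase of the cube method [DT04].

These tools essentially give the two ends of our upper bound. GSW from a small starting point handles $s\le d$, and the flight phase handles $B=\infty$, where balance must be exact. Wang and Li [WL26] give sharp covariance bounds for unbiased sparsification under exact balance. Our contribution is the optimal trade-off among sample size, noise and *inexact* balance, with a lower bound that matches it throughout.

## 2 Preliminaries

**Notation.** We write $x_i$ for row $i$ of $X$, $e_j$ for a standard basis vector, and $\mathbf 1$ for the all-ones vector. The number of nonzero entries of $w$ is $\|w\|_0$. For $M\succeq0$, let $\|u\|_M^2=u^TMu$.

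**Assumption 2.1 (Linear outcomes).** We have $\|x_i\|\le1$ and $y^z=X\beta^z+\zeta^z$ with $\|\beta^z\|\le B$. The $2n$ noise entries are independent $N(0,\sigma^2)$, and $\sigma,B>0$ are known. The ATE is $\tau=\frac1n\sum_i(y_i^1-y_i^0)$.

**Definition 2.2 (Procedures).** A *procedure* sees $X$ and enrolls distinct individuals one at a time. For each, it chooses an arm $z$ and observes $y_i^z$. Its choices may depend on private randomness and earlier outcomes. It finally outputs an estimate $\hat\tau$. We write $S^0,S^1$ for the two groups and $S$ for their union.

A procedure is *unbiased linear* if, before seeing outcomes, it draws vectors $w^0,w^1$ with disjoint supports $S^0,S^1$ and $\mathbb Ew^z=\mathbf 1/n$, and then outputs $\langle w^1,y^1\rangle-\langle w^0,y^0\rangle$.

**Definition 2.3 (Minimax risks).** Each of $R$, $R_{\rm exp}$ and $R_{\rm lin}$ is
$$\sup_X\ \inf_{\text{procedure}}\ \sup_{\|\beta^0\|,\|\beta^1\|\le B}\ \mathbb E(\hat\tau-\tau)^2 .$$
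For $R$ we require $|S|\le s$ always. For $R_{\rm exp}$ we require $\mathbb E|S|\le s$ under all admissible coefficients. For $R_{\rm lin}$ we require $\mathbb E|S|\le s$ and an unbiased linear procedure.

**A variational form of $\Psi$.** For $\bar\sigma>0$ and $c\ge0$, let
$$\phi_{\bar\sigma}(c)=1-\frac{2\bar\sigma}{\sqrt{\bar\sigma^2+c}+\bar\sigma}.$$
This function is increasing and concave, vanishes at zero, and gives $\gamma=\phi_\sigma(B^2/d)$. We also set $\phi_\infty=0$. For finite $\bar\sigma$, the value $\phi=\phi_{\bar\sigma}(c)$ satisfies
$$\sqrt{c\phi}+\bar\sigma=\sqrt{\bar\sigma^2+c},\qquad c(1-\phi)^2=4\bar\sigma^2\phi.\tag{2}$$

Call $t$ *feasible* if $0\le t\le\gamma$ and $2td<s$, and put
$$F(t)=\frac{4\sigma^2}{s}+\frac{2B^2(1-t)^2}{s(s-2td)}.$$
The derivative of $F$ has the sign of $(1+t)d-s$. Its minimizer $t^*$ is therefore $s/d-1$ clipped to $[0,\gamma]$. Substituting, and using (2) in the last phase, gives
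$$\Psi=F(t^*),\qquad \ell=s-2t^*d,\qquad \ell\ge(1-t^*)d\ \text{ if } t^*>0.\tag{3}$$

## 3 An Optimal Design

**Overview of our approach.** Consider one arm, and suppose its coefficient vector is random with second moment $\Sigma$, where $\operatorname{tr}\Sigma\le B^2$. We want to replace population weights $g$ by sparse random weights $w$, keeping both the imbalance $\|X^T(w-g)\|_\Sigma^2$ and the noise $\sigma^2\|w\|^2$ small.

All but $d$ weights can be rounded with no imbalance. We round the rest with GSW, spending a fraction of a subject on each dimension that it exposes. We then combine the two arms and remove the dependence on $\Sigma$.

### 3.1 A Walk with Falling Ceilings

Each individual has a weight $w_i$ and a ceiling $b_i>0$, and is *alive* while $0<w_i<b_i$.

Let $u\ne0$ be supported on alive individuals. Take $\delta^+,\delta^->0$ maximal such that $w+\delta^+u$ and $w-\delta^-u$ lie in $\prod_i[0,b_i]$. To *move along* $u$ is to jump to these points with probabilities proportional to $\delta^-$ and $\delta^+$, respectively. A move has mean zero, and at least one individual stops being alive.

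> **Algorithm 1:** $\text{Walk}(X,g,h,\Sigma,\bar\sigma)$
>
> **Input:** $g\in[0,h]^n$, a matrix $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le B^2$, and $\bar\sigma\in(0,\infty]$.
>
> 1. Set $w=g$, and $b_i=h$ for all $i$.
> 2. While the alive rows are linearly dependent, move along some $u$ with $X^Tu=0$.
> 3. Let $P_0$ be the orthogonal projection onto the span of the alive rows.
> 4. For rounds $j=1,2,\dots$, while someone is alive:
>    - Let the *pivot* $p$ be the largest alive index. Let $P_j$ project onto the span of the other alive rows, and set $c_j=\operatorname{tr}(\Sigma(P_{j-1}-P_j))$.
>    - Replace $b_p$ by $\max\{w_p,\ (1/b_p+\phi_{\bar\sigma}(c_j)/w_p)^{-1}\}$.
>    - If $p$ is still alive, move along the $u$ with $u_p=1$ and $X^Tu=(I-P_j)x_p$.
> 5. **Return** $w$.

The alive set only shrinks, and a pivot remains the pivot while it is alive. Hence the ranges of $P_0,P_1,\dots$ are nested and decreasing, so $c_j\ge0$ and $\sum_jc_j\le B^2$.

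At most $d$ individuals are alive after step 2, so there are at most $d$ rounds. At the end, $w_i\in\{0,b_i\}$ for all $i$. Also $\mathbb Ew=g$, and $w$ is supported within the support of $g$.

For the full design, fix a feasible $t$ and set
$$h=\frac{2}{s-2td},\qquad \bar\sigma^2=\frac{B^2(1-t)^2}{4td},$$
with $\bar\sigma=\infty$ if $t=0$. By (2), $\phi_{\bar\sigma}(B^2/d)=t$. Since $t\le\gamma$, we have $\bar\sigma\ge\sigma$. Since $s\le n$, we have $h\ge2/n$.

> **Algorithm 2:** Falling-Ceiling Design
>
> **Input:** $X$, a feasible $t$, and a number of runs $K$.
>
> 1. Set $\Sigma^0=\Sigma^1=0$ and $\eta=B^2/((nh)^2\sqrt K)$.
> 2. Repeat $K$ times, without enrolling anyone:
>    - Set $g^1=\text{Walk}(X,\mathbf 1/n,2/n,0,\infty)$ and $g^0=\frac2n\mathbf 1-g^1$.
>    - Independently for $z=0,1$, set $w^z=\text{Walk}(X,g^z,h,\Sigma^z,\bar\sigma)$ and $r^z=X^T(w^z-g^z)$.
>    - Replace each $\Sigma^z$ by the Frobenius projection of $\Sigma^z+\eta\, r^z(r^z)^T$ onto $\{\Sigma\succeq0:\operatorname{tr}\Sigma\le B^2\}$.
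> 3. Take $(w^0,w^1)$ from a uniformly random run, and enroll the support of $w^z$ in arm $z$.
> 4. **Return** $\hat\tau=\langle w^1,y^1\rangle-\langle w^0,y^0\rangle$.

No ceiling falls in the first walk of a run. Thus $g^1\in\{0,2/n\}^n$, and the two groups are disjoint.

### 3.2 Theoretical Guarantees

In round $j$ of Algorithm 1, let $p_j$ be the pivot and $a_j$ its weight at the start of the round. Let $\overline b_j$ and $\underline b_j$ be its ceiling before and after lowering.

**Lemma 3.1 (Imbalance).** *For every fixed $M\succeq0$,*
$$\mathbb E\|X^T(w-g)\|_M^2\ \le\ \mathbb E\sum_j\operatorname{tr}\big(M(P_{j-1}-P_j)\big)\,a_j(\underline b_j-a_j)\ \le\ \frac{h^2}{4}\operatorname{tr}M.$$

*Proof.* Put $m_j=\operatorname{tr}(M(P_{j-1}-P_j))$, and let $\delta_j$ be the change in the pivot's weight in round $j$. Step 2 preserves $X^Tw$, and martingale increments are orthogonal. The left side therefore equals
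$$\mathbb E\sum_j\delta_j^2\,\|(I-P_j)x_{p_j}\|_M^2.$$

Suppose $p_j$ first became the pivot in round $j_0$. Then $x_{p_j}$ lies in the range of $P_{j_0-1}$. So $(I-P_j)x_{p_j}=\Pi x_{p_j}$ for the projection $\Pi=P_{j_0-1}-P_j$. As $\|x_{p_j}\|\le1$,
$$\|\Pi x_{p_j}\|_M^2\le\operatorname{tr}(\Pi M\Pi)=\sum_{k=j_0}^jm_k.$$
Exchanging the sums bounds the left side by
$$\mathbb E\sum_km_k\sum_{j\ge k:\ p_j=p_k}\delta_j^2.$$

Condition on the history up to the start of round $k$, which determines $m_k$, $a_k$ and $\underline b_k$. From then on, the weight of $p_k$ is a martingale in $[0,\underline b_k]$ that starts at $a_k$. Its increments are the $\delta_j$ in the inner sum. That sum therefore has conditional expectation at most $a_k(\underline b_k-a_k)$.

Finally, $a_k(\underline b_k-a_k)\le h^2/4$ and $\sum_km_k\le\operatorname{tr}M$. ∎

The next claim explains the choice of $\phi$.

**Claim 3.2.** *If $\bar\sigma<\infty$, then in every round, $c_j(\underline b_j-a_j)\le\bar\sigma^2(\overline b_j-\underline b_j)$.*

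*Proof.* Drop the subscripts and write $\phi=\phi_{\bar\sigma}(c)$. The claim is clear if $\underline b=a$. Otherwise $\underline b=a\overline b/(\phi\overline b+a)$. By Cauchy–Schwarz and (2),
$$(ca+\bar\sigma^2\overline b)(\phi\overline b+a)\ \ge\ a\overline b\,(\sqrt{c\phi}+\bar\sigma)^2=a\overline b\,(\bar\sigma^2+c).$$
Thus $ca+\bar\sigma^2\overline b\ge(\bar\sigma^2+c)\underline b$, which rearranges to the claim. ∎

**Lemma 3.3 (One arm).** *The output of Algorithm 1 satisfies*
$$\mathbb E\|w\|_0\le\|g\|_1/h+d\,\phi_{\bar\sigma}(B^2/d).$$
*If $\bar\sigma<\infty$, it also satisfies*
$$\mathbb E\big[\|X^T(w-g)\|_\Sigma^2+\bar\sigma^2\|w\|^2\big]\le\bar\sigma^2h\|g\|_1.$$

*Proof.* Moves preserve both $\sum_iw_i/b_i$ and $\sum_iw_ib_i$ in expectation.

The first sum starts at $\|g\|_1/h$ and ends at $\|w\|_0$. Lowering the ceiling in round $j$ raises it by at most $\phi_{\bar\sigma}(c_j)$. There are at most $d$ rounds, so concavity gives
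$$\sum_j\phi_{\bar\sigma}(c_j)\le d\,\phi_{\bar\sigma}(B^2/d).\tag{4}$$

The second sum starts at $h\|g\|_1$ and ends at $\|w\|^2$. Hence
$$\mathbb E\|w\|^2=h\|g\|_1-\mathbb E\sum_ja_j(\overline b_j-\underline b_j).$$
Multiply by $\bar\sigma^2$, add the first inequality of Lemma 3.1 with $M=\Sigma$, and apply Claim 3.2. ∎

**Theorem 3.4 (Main upper bound).** *Let $0<s\le n$ be real and let $t$ be feasible. Algorithm 2 is an unbiased linear procedure with nonnegative weights and $\mathbb E|S|\le s$. For all admissible coefficients,*
$$\mathbb E(\hat\tau-\tau)^2\le F(t)+\frac{\|\beta^0+\beta^1\|^2}{n^2}+\frac{2B^2(nh)^2}{\sqrt K}.$$

*Proof.* Consider one run, conditionally on the earlier runs. We have $\mathbb Ew^z=\mathbb Eg^z=\mathbf 1/n$. Lemma 3.3 gives $\mathbb E\|w^z\|_0\le1/h+td=s/2$. By Cauchy–Schwarz,
$$1=(\mathbb E\|w^z\|_1)^2\le\mathbb E\|w^z\|_0\cdot\mathbb E\|w^z\|^2,$$
so $\mathbb E\|w^z\|^2\ge2/s$. If $t>0$, Lemma 3.3 now yields
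$$\mathbb E\big[\|r^z\|_{\Sigma^z}^2+\sigma^2\|w^z\|^2\big]\le\bar\sigma^2h-(\bar\sigma^2-\sigma^2)\frac2s=\frac{F(t)}2.\tag{5}$$
If $t=0$, Lemma 3.1 and $w_i^z\le h$ bound the left side by $B^2h^2/4+\sigma^2h=F(0)/2$.

For the weights of this run, the noiseless part of $\hat\tau-\tau$ is
$$\langle X^T(g^1-\mathbf 1/n),\ \beta^0+\beta^1\rangle+\langle r^1,\beta^1\rangle-\langle r^0,\beta^0\rangle.$$
Given $g^1$, the vectors $r^0$ and $r^1$ are independent and centered, so the three terms are uncorrelated. By Lemma 3.1, the first has second moment at most $\|\beta^0+\beta^1\|^2/n^2$. The noise contributes $\sigma^2\sum_z\mathbb E\|w^z-\mathbf 1/n\|^2\le\sigma^2\sum_z\mathbb E\|w^z\|^2$. By (5), the mean squared error of the run is at most
$$F(t)+\frac{\|\beta^0+\beta^1\|^2}{n^2}+\sum_z\mathbb E\big[\langle r^z,\beta^z\rangle^2-\|r^z\|_{\Sigma^z}^2\big].\tag{6}$$

We bound the last term by the usual analysis of online gradient ascent [Zin03]. Fix $z$, index the runs by $k$, and put $C=\beta^z(\beta^z)^T$. Since $\|r_k\|\le nh$ and projection cannot increase the distance to $C$,
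$$\|\Sigma_{k+1}-C\|_F^2\le\|\Sigma_k-C\|_F^2-2\eta\big(\langle r_k,\beta^z\rangle^2-\|r_k\|_{\Sigma_k}^2\big)+\eta^2(nh)^4.$$
Telescoping, with $\|C\|_F\le B^2$, shows that the bracket averages to at most $B^2(nh)^2/\sqrt K$. Averaging (6) over the runs completes the proof. ∎

Taking $t=t^*$ and $K\to\infty$ proves the upper bound of Theorem 1.1. At $t^*$ we have $h\le2/(1-\gamma)\le2+B/\sigma$. So a number of runs polynomial in $n$, $B/\sigma$ and $1/\epsilon$ makes the last error term at most $\epsilon\Psi$.

In Appendix A.1 we bound the upper tail of the sample size, which allows a hard budget.

**Corollary 3.5.** *If $\ell\to\infty$, then $R\le(1+o(1))(\Psi+4B^2/n^2)$.*

**Remark.** Unequal enrollment probabilities are necessary for the improvement over (1). Suppose a nonadaptive design enrolls each individual with probability at most $Cs/n$, where $C$ is a constant and $n\ge2Cs$. Give $\lfloor n/(2Cs)\rfloor$ individuals the covariate $e_1$, and everyone else the covariate $0$. With probability at least $1/2$, the design misses this whole group. Every estimator then has worst-case risk $\Omega(B^2/s^2)$, even for $d=1$.

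## 4 A Matching Lower Bound

**Overview of our approach.** We divide the population into small strata with unrelated means. Skipping a stratum leaves its mean unknown. Sampling it spends a subject who could have been used to average out noise. We choose the stratum size so that these options are equally costly at a suitable price $\mu$ per subject. Since subjects are priced, the argument also covers random sample sizes.

### 4.1 A Stratified Population

Set
$$m=\min\{s,d\},\quad v=\frac{B^2}m,\quad \omega=\sqrt{\sigma^2+v},\quad a=\frac{1-t^*}{\ell},\quad \rho=\frac\Psi2,\quad \mu=\frac{(\rho+va)^2}{\omega^2}.$$

**Claim 4.1.** *We have $\mu s/2=\rho+B^2a^2$ and $ma\le1$. If $ma<1$, then $\sigma^2\mu=\rho^2$.*

*Proof.* If $s\le(1+\gamma)d$, then $a=1/m$ and $\rho=2\omega^2/s-v/m$. Hence $\mu=4\omega^2/s^2$, and $\mu s/2=\rho+v/m=\rho+B^2a^2$.

Otherwise $m=d$, $t^*=\gamma$, $\rho=2\sigma^2/\ell$ and $va=2\sigma(\omega-\sigma)/\ell$. Hence $\mu=4\sigma^2/\ell^2=\rho^2/\sigma^2$. Using $s=\ell+2\gamma d$ and (2),
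$$\mu s/2=\rho+4\gamma d\sigma^2/\ell^2=\rho+B^2a^2.$$
The bound $ma\le1$ follows from (3). ∎

Partition the population into $G_0,G_1,\dots,G_m$, with $\big||G_j|-an\big|\le1$ for $j\ge1$. If $ma=1$, choose the partition so that $G_0$ is empty. For $w\in\mathbb R^n$, put
$$W_j=\sum_{i\in G_j}w_i,\qquad W=\sum_{i=1}^nw_i,\qquad Q(w)=v\sum_{j=1}^m(W_j-a)^2+\sigma^2\|w\|^2.$$

**Lemma 4.2.** *Every $w\in\mathbb R^n$ satisfies*
$$Q(w)\ \ge\ \rho(2W-1)+\mu\big(s/2-\|w\|_0\big).$$

*Proof.* Let $k_j$ count the nonzero weights in $G_j$. We first show that for $j\ge1$,
$$v(W_j-a)^2+\sigma^2\sum_{i\in G_j}w_i^2+\mu k_j\ \ge\ va^2+2\rho W_j.$$
This is an equality if $k_j=0$. If $k_j\ge1$, then $vW_j^2\ge vW_j^2/k_j$ and $\sum_{G_j}w_i^2\ge W_j^2/k_j$. So the left side is at least
$$va^2-2vaW_j+\frac{\omega^2W_j^2}{k_j}+\mu k_j\ \ge\ va^2+2(\omega\sqrt\mu-va)W_j=va^2+2\rho W_j.$$

If $k_0\ge1$, then $ma<1$, and Claim 4.1 gives
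$$\sigma^2\sum_{i\in G_0}w_i^2+\mu k_0\ge2\sigma\sqrt\mu\,W_0=2\rho W_0.$$
The outer inequality also holds if $k_0=0$. Summing over $j$ gives $Q(w)+\mu\|w\|_0\ge B^2a^2+2\rho W$. Now substitute $B^2a^2=\mu s/2-\rho$. ∎

### 4.2 Theoretical Guarantees

For unbiased procedures, we average the variance over random outcomes, in the manner of Godambe and Joshi [GJ65].

**Theorem 4.3.** $\sqrt{R_{\rm lin}}\ge\sqrt\Psi-\sqrt{2\Delta}$.

*Proof.* Let $x_i=e_j$ on $G_j$ for $j\ge1$, and $x_i=0$ on $G_0$. Draw the first $m$ entries of $\beta^0$ and $\beta^1$ independently and uniformly from $\{\pm\sqrt v\}$, and set the others to zero. Both vectors have norm $B$.

Let $\tau^*=a\sum_j(\beta_j^1-\beta_j^0)$. By the choice of stratum sizes,
$$\mathbb E(\tau-\tau^*)^2\le2mv/n^2+2\sigma^2/n=2\Delta.$$
An unbiased linear procedure has $\mathbb EW=1$ in each arm. If $\mathbb E|S|\le s$, Lemma 4.2 gives
$$\mathbb E(\hat\tau-\tau^*)^2=\mathbb E[Q(w^0)+Q(w^1)]\ge2\rho+\mu(s-\mathbb E|S|)\ge\Psi.$$
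The triangle inequality in $L^2$ finishes the proof. ∎

This completes Theorem 1.1. To handle all procedures, we use one covariate as an intercept. A diffuse prior on the intercept forces the weights of the posterior mean to sum to nearly one, which replaces unbiasedness. The details are in Appendix A.2.

**Theorem 4.4 (Main lower bound).** *If $\ell\to\infty$ and $sB^2/\sigma^2\to\infty$, then*
$$\sqrt{R_{\rm exp}}\ge(1-o(1))\sqrt\Psi-\sqrt{2\Delta}.$$
*If also $\Delta=o(\Psi)$, then eventually no procedure with $|S|\le s$ guarantees $|\hat\tau-\tau|\le0.9\sqrt\Psi$ with probability $2/3$ on every instance.*

The second statement applies directly to guarantees of the form (1). It remains to account for the finite population. We use the single-outlier example that [AAM+22] gives for individual effects.

**Claim 4.5.** *For all parameters, $R_{\rm exp}\ge\Delta$.*

*Proof.* Let $x_1=e_1$, let all other rows be zero, and let $\beta^z=\pm Be_1$ with independent uniform signs. All $2n$ outcomes are then independent. They have variance $\sigma^2$, except for the first individual's, which have variance $\sigma^2+B^2$. At least one outcome of each individual is unobserved. So the conditional variance of $\tau$ given the observations is at least $(n\sigma^2+B^2)/n^2=\Delta$. ∎

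*Proof of Theorem 1.2.* Corollary 3.5 and Theorem 4.4 give the displayed inequalities, and hence $R=(1+o(1))\Psi$ when $\Delta=o(\Psi)$. Claim 4.5 gives $R\ge\Delta\ge B^2/n^2$. Together with Theorem 4.4, it also gives $(1+\sqrt2)\sqrt R\ge(1-o(1))\sqrt\Psi$. Thus $R=\Theta(\Psi+B^2/n^2)$. ∎

## 5 Conclusion

We have computed the minimax risk of sample constrained ATE estimation in the model of [AAM+22]. Their rate is essentially optimal up to one subject per covariate. Past that point, unequal weights reduce the imbalance, and by two subjects per covariate its whole cost is a loss of $2\gamma d$ subjects.

Several questions remain. When $\Delta$ is comparable to $\Psi$ or larger, we obtain the rate but not the constant. When $\ell$ is bounded, our exact result covers only unbiased linear procedures with an expected budget. Our design also uses the ratio $B/\sigma$, and we do not know the cost of adapting to it.

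## A Appendix

Section A.1 proves Corollary 3.5, and Section A.2 proves Theorem 4.4.

### A.1 An Optimal Design

**Claim A.1.** *Let $w$ be the output of Algorithm 1, let $t=\phi_{\bar\sigma}(B^2/d)$, and put $Y=\|w\|_0-\|w\|_1/h$. If $t=0$, then $Y=0$. In general,*
$$\mathbb E\exp\left(\frac{Y-td}{\sqrt{1+(1-t)d}}\right)\le e.$$

*Proof.* The variable $Y$ is the final value of $\sum_iw_i(1/b_i-1/h)$, which is zero until a ceiling falls. This proves the first statement.

In round $j$, lowering the ceiling raises this sum by at most $\phi_j=\phi_{\bar\sigma}(c_j)$. Every alive individual other than the pivot has ceiling $h$. A move therefore changes only the pivot's term, which always lies in $[0,1]$.

If a move occurs, that term has just been raised by exactly $\phi_j$, so it is at least $\phi_j$. Its change $\xi_j$ in the move thus has conditional mean zero, absolute value at most one, and conditional variance at most $1-\phi_j$. Put $\xi_j=0$ if there is no move, and pad to $d$ rounds with $\xi_j=\phi_j=0$.

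Let $D=\sum_j(1-\phi_j)$. By (4), $D\ge D_0:=(1-t)d$. For $0<\lambda\le1$, successive conditioning and the inequality $e^x\le1+x+x^2$ on $[-1,1]$ give
$$\mathbb E\exp\Big(\lambda\sum_j\xi_j-\lambda^2D\Big)\le1.$$
Since $Y\le d-D+\sum_j\xi_j$, we have
$$\lambda(Y-td)\le\lambda\sum_j\xi_j-\lambda(D-D_0)\le\lambda\sum_j\xi_j-\lambda^2(D-D_0).$$
Hence $\mathbb Ee^{\lambda(Y-td)}\le e^{\lambda^2D_0}$. Take $\lambda=(1+D_0)^{-1/2}$. ∎

*Proof of Corollary 3.5.* Let $\epsilon=\ell^{-1/3}$ and $t=t^*$. Run Algorithm 2 with
$$\tilde x_i=\frac{(x_i,\epsilon)}{\sqrt{1+\epsilon^2}},\qquad \tilde d=d+1,\qquad \tilde B^2=B^2\,\frac{d+1}{d},\qquad \tilde s=s-\ell^{2/3}.$$
The value of $\gamma$ is unchanged, and $\tilde s-2t\tilde d=(1-o(1))\ell$. So $t$ is eventually feasible.

*Risk.* We claim that $\tilde F(t)=(1+o(1))\Psi$. If $t=\gamma$, the two quantities are $4\sigma^2/(\tilde s-2\gamma\tilde d)$ and $4\sigma^2/\ell$. If $t<\gamma$, then $d>s/2\to\infty$, so every factor in $F(t)$ changes by $1+o(1)$.

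The true outcomes have coefficients $\sqrt{1+\epsilon^2}\,(\beta^z,0)$ in the new covariates. The risk of a linear procedure is a nonnegative constant plus a quadratic form in the coefficients. So this scaling costs at most a factor $1+\epsilon^2$. For $K$ large, Theorem 3.4 bounds the risk by $(1+o(1))(\Psi+4B^2/n^2)$.

*Sample size.* Write $h=2/(\tilde s-2t\tilde d)$. In the chosen run,
$$|S|=\frac{\|w^0\|_1+\|w^1\|_1}{h}+Y^0+Y^1,\qquad \|g^0\|_1+\|g^1\|_1=2.$$
Lemma 3.1 with $M=e_{d+1}e_{d+1}^T$ gives
$$\mathbb E\left(\frac{\|w^z\|_1-\|g^z\|_1}{h}\right)^2\le\frac{1+\epsilon^2}{4\epsilon^2}=O(\ell^{2/3}).$$
By Claim A.1 and (3), $Y^z\le t\tilde d+O_P(\sqrt\ell)$. Hence, uniformly in $X$,
$$|S|\le2/h+2t\tilde d+O_P(\sqrt\ell)=s-\ell^{2/3}+O_P(\sqrt\ell).$$

The event $|S|\le s$ thus has probability $1-o(1)$, and it is decided before anyone is enrolled. Redrawing the design until it occurs multiplies the risk by at most $1+o(1)$. ∎

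### A.2 A Matching Lower Bound

We use a Gaussian prior concentrated inside the parameter set, as in Pinsker's theorem [Pin80]. The risk may be far smaller than $B^2$, so the error from truncating the prior must be relative.

**Fact A.2.** *Let $Z\sim N(0,1)$ and let $\mathcal E$ be an event of probability $1-q$. For every real $c$,*
$$\mathbb E[(Z-c)^2\mathbf 1_{\mathcal E}]\ge1-3\sqrt q.$$

*Proof.* We may assume $q\le1/9$. The minimum over $c$ equals
$$1-\mathbb E[Z^2\mathbf 1_{\mathcal E^c}]-\frac{(\mathbb E[Z\mathbf 1_{\mathcal E^c}])^2}{1-q}.$$
By Cauchy–Schwarz, this is at least $1-\sqrt{3q}-q/(1-q)\ge1-3\sqrt q$. ∎

*Proof of Theorem 4.4.* Fix $\epsilon\in(0,1/2)$ and put $\kappa=(1-\epsilon)^3$. Note that $s\ge\ell\to\infty$. By passing to subsequences, we may assume that either $d\to\infty$ or $d$ is bounded.

*Step 1: parameters.* Suppose $d\to\infty$. Build $m,v,a,\rho,\mu$ and the strata as in Section 4.1, but from the parameters
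$$d'=d-1,\qquad \sigma'^2=\kappa\sigma^2,\qquad B'^2=\kappa B^2\,\frac{d-1}{d}.$$
Then $m\to\infty$. Since $\sigma\ge\sigma'$, Lemma 4.2 still holds with the true $\sigma$ in $Q$.

The value of $\gamma$ is unchanged, so $\ell'\ge\ell-2$. The new minimizer $t'$ is eventually feasible for the original parameters, because $s-2t'd\ge\ell'-2$. Comparing the two formulas for $F$ gives
$$2\rho\ge(\kappa-o(1))F(t')\ge(\kappa-o(1))\Psi.\tag{7}$$

We have $\rho\ge B'^2a^2\ell'/s$ and $a\le1$. Eventually we also have $s/\ell'=1+2t'd'/\ell'\le1+2m$, since $t'>0$ implies $m=d'$. Claim 4.1 therefore yields
$$\frac{\mu s}{2\rho}\le1+\min\Big\{\frac{B^2}{\rho},\ 1+2m\Big\}.\tag{8}$$

If $d$ is bounded, use no strata. That is, take $m=0$, $G_0=[n]$, $\rho=2\sigma^2/s$ and $\mu=4\sigma^2/s^2$. The inequality of Lemma 4.2 follows from the argument for $G_0$ alone. Here $2\rho=(1-o(1))\Psi$ and $\mu s=2\rho$.

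In both cases, $\rho\le2\sigma^2/s+B^2/s^2=o(B^2)$.

*Step 2: the prior.* Set $x_i=\sqrt\epsilon\,e_d+\sqrt{1-\epsilon}\,e_j$ on $G_j$ for $j\ge1$, and $x_i=\sqrt\epsilon\,e_d$ on $G_0$. Let $A=B\sqrt\rho$. Draw independent variables $\alpha^z\sim N(0,A)$ and $\theta_j^z\sim N(0,v)$, and put
$$\beta^z=\frac{\alpha^z}{\sqrt\epsilon}\,e_d+\sum_{j=1}^m\frac{\theta_j^z}{\sqrt{1-\epsilon}}\,e_j,\qquad \tau^*=\alpha^1-\alpha^0+a\sum_{j=1}^m(\theta_j^1-\theta_j^0).$$
The intercepts cancel in $\tau-\tau^*$, so $\mathbb E(\tau-\tau^*)^2\le2\Delta$ as before.

Let $\mathcal E$ be the event that both coefficient vectors have norm at most $B$. It occurs if $|\alpha^z|\le\epsilon B$ and $\|\theta^z\|^2\le(1-\epsilon)^2B^2$ for both $z$. Since $mv\le(1-\epsilon)^3B^2$, Gaussian and chi-squared tail bounds give
$$\Pr(\mathcal E^c)\le4\exp\Big(-\frac{\epsilon^2B}{2\sqrt\rho}\Big)+2e^{-c_\epsilon m}$$
for some $c_\epsilon>0$. The last term is absent when $m=0$. Together with (8), this shows that
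$$\sqrt{\Pr(\mathcal E^c)}\,(2\rho+\mu s)=o(\rho).\tag{9}$$

*Step 3: the posterior.* Let $\mathcal T$ be the transcript of a procedure, including its private randomness. Enrollment and stopping decisions are functions of the preceding transcript, so they contribute no factor depending on the coefficients to the likelihood. The posterior is therefore the same as if $S^0$ and $S^1$ had been fixed in advance.

In particular, given $\mathcal T$, the variable $\tau^*$ is Gaussian with variance $V=V^0+V^1$. Here $V^z$ is the error of the best linear predictor in arm $z$:
$$V^z=\min_{\operatorname{supp}w\subseteq S^z}\big[A(1-W)^2+Q(w)\big].$$
For every $W$, we have $A(1-W)^2+\rho(2W-1)\ge\rho-\rho^2/A$. So Lemma 4.2 gives, for every transcript,
$$V+\mu|S|\ \ge\ \Lambda:=2\rho(1-\rho/A)+\mu s.\tag{10}$$
Since $\rho/A=\sqrt\rho/B\to0$, we eventually have $\Lambda>0$.

*Step 4: truncation.* Let $q=\Pr(\mathcal E^c\mid\mathcal T)$. Fact A.2 and the inequality $1-q\ge1-3\sqrt q$ give
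$$\mathbb E\big[\big((\hat\tau-\tau^*)^2+\mu|S|\big)\mathbf 1_{\mathcal E}\ \big|\ \mathcal T\big]\ \ge\ (V+\mu|S|)\max\{0,1-3\sqrt q\}\ \ge\ \Lambda(1-3\sqrt q).$$
Take expectations. The budget gives $\mathbb E[|S|\mathbf 1_{\mathcal E}]\le s$, and Jensen's inequality gives $\mathbb E\sqrt q\le\sqrt{\Pr(\mathcal E^c)}$. By (7) and (9),
$$\mathbb E[(\hat\tau-\tau^*)^2\mathbf 1_{\mathcal E}]\ge(2-o(1))\rho\ge(\kappa-o(1))\Psi.$$

The worst-case risk of the procedure is at least $\mathbb E[(\hat\tau-\tau)^2\mathbf 1_{\mathcal E}]$. By the triangle inequality, its square root is at least $\sqrt{(\kappa-o(1))\Psi}-\sqrt{2\Delta}$. Letting $\epsilon\to0$ proves the first statement.

For the second statement, suppose $|S|\le s$ always. Then (10) gives $V\ge(\kappa-o(1))\Psi$ for every transcript. If $\Delta=o(\Psi)$, then $\tau-\tau^*=o_P(\sqrt\Psi)$. Among intervals of a given length, the one centered at the mean has the largest Gaussian measure. Since $\Pr(\mathcal E)\to1$, it follows that
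$$\Pr\big(|\hat\tau-\tau|\le0.9\sqrt\Psi\ \big|\ \mathcal E\big)\le\Pr\big(|Z|\le0.9/\sqrt\kappa\big)+o(1).$$
As $\Pr(|Z|\le0.9)<0.64$, the right side is eventually below $2/3$ when $\epsilon$ is small. Hence some admissible pair of coefficient vectors violates the guarantee. ∎
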